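# Tighter Thresholds Can Need Fewer Triggers: A Sharp Transition for Pull-Based Consensus on Layered Leader-Follower Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the triggers of the pull-based rule of Yi, Lu and Chen, in which an agent resamples when its measurement error reaches $\mu^{-1/2}(t)$. The weight $\mu$ is assumed to be log-concave and to grow slowly relative to the spectral gap. Let $J=\int_0^\infty(\dot\mu/\mu)^2dt$. The case $J<\infty$ is considered first. On every digraph with a spanning tree, the number of triggers up to time $t$ is then $\Theta(t)$ for a set of initial disagreements of density one. The case $J=\infty$ is treated next, under a regularity condition on $\mu$. The count drops to $O(\ln\mu(t))$ for a set of positive lower density on every layered network, meaning a network with a leader whose strongly connected components are undirected. Acyclic digraphs with a spanning tree are layered. On these networks the transition for $\ln\mu\asymp t^\gamma$ occurs exactly at $\gamma=1/2$, and the tighter threshold gives the smaller count. Finally, stars are studied as examples. There the logarithmic bound holds with density one, and its order is exact for exponential weights.

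## I. Introduction

In the standard consensus model
$$\dot x(t)=-Lx(t),\tag{1}$$
$L$ is the Laplacian of a weighted digraph, and the agents reach agreement when the digraph has a spanning tree [10]. Event-triggered versions of (1) hold each control constant between triggers in order to save updates [2], [3], [6]. Fan et al. [4] let each agent monitor the single combination $q_i=-\sum_jL_{ij}x_j$. Their state-dependent rule can trigger infinitely often in finite time [5].

Yi, Lu and Chen [1] studied the same pull-based feedback on digraphs,
$$\dot x_i(t)=u_i(t)=q_i(t^i_k),\qquad t\in[t^i_k,t^i_{k+1}),\quad t^i_1=0,\tag{2}$$
with a time-dependent threshold:
$$t^i_{k+1}=\inf\{t>t^i_k:\ |q_i(t^i_k)-q_i(t)|\ge\mu^{-1/2}(t)\}.\tag{3}$$
Their formulation differs from (3) only at tangential contacts, which play no role below. For strongly connected digraphs they proved that the disagreement is $O(\mu^{-1/2})$ and excluded Zeno behaviour. For exponential $\mu$ they also treated digraphs with a spanning tree.

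A positive minimum inter-event time, as established in [3] and stated in [1, Remark 2], gives $N(t)=O(t)$ for the number $N(t)$ of triggers up to time $t$. Periodic sampling has the same order. Remark 3 of [1] suggests, without proof, that a faster growing $\mu$ needs fewer triggers. This is surprising, because a faster growing $\mu$ means a tighter threshold.

In this paper we determine when the bound $O(t)$ can be improved on a large class of networks. Put $b=\dot\mu/(2\mu)$. Under Assumption 1 below, there are three contributions.

(i) If $\int b^2<\infty$, the bound cannot be improved on any digraph with a spanning tree: $N(t)=\Theta(t)$ for a set of initial disagreements of density one (Theorem 1).

(ii) If $\int b^2=\infty$, $\dot b/b^2\to0$ and $\lim b$ is small, then $N(t)=O(\ln\mu(t))$ on every layered network, for a set of positive lower density (Theorem 2). For example, $\ln\mu\asymp t^{0.49}$ costs $\Theta(t)$ triggers, while $\ln\mu\asymp t^{1/2}$ costs $O(\sqrt t)$ from a common set of positive lower density.

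(iii) On stars, the set in (ii) has density one if $b\to0$ (Theorem 3). For $\mu=e^{\beta t}$ with small $\beta$, each follower of a star has long-run trigger rate between $\beta/8$ and $2\beta$ from almost every initial state (Theorem 4).

The closest earlier results on long-run trigger rates are [7] and [8]. They analyse the inter-event time map of scale-invariant rules, and [7] shows that event-triggering can outperform periodic sampling. We use that viewpoint in Theorem 4. Consensus with a fixed hysteretic quantizer was studied in [9]. Under (3) the controls also lie on lattices, but the lattices move, and their motion decides the count. We know of no earlier result giving a sublinear count for (3), or a transition in $\mu$.

Section II fixes notation and introduces the phase of the lattices. Section III treats slowly decaying thresholds and Section IV rapidly decaying ones. Section V contains the examples, and Section VI concludes.

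## II. Preliminaries

**Notation.** $\|\cdot\|$ is the Euclidean norm, and $\langle\cdot\rangle$ is the distance to the integer lattice. The digraph $\mathcal G$ has agents $v_1,\dots,v_m$ with $m\ge2$, and $a_{ij}>0$ when $v_i$ receives from $v_j$. We always assume that $\mathcal G$ has a spanning tree. Then $0$ is a simple eigenvalue of $L$, and the least real part $\lambda$ of the other eigenvalues is positive [10].

We write $N_i(I)$ for the number of triggers of $v_i$ in an interval $I$, and put $N=\sum_iN_i$ and $N(t)=N((0,t])$. Positive constants $c,C$ depend only on $L$ unless stated otherwise, and may change from line to line.

**Definition 1.** A *leader* is an agent without in-neighbours. The digraph is *layered* if it has a leader and $a_{ij}=a_{ji}$ whenever $v_i,v_j$ lie in the same strongly connected component.

Acyclic digraphs with arbitrary weights are layered. So are undirected networks pinned to a leader.

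The triggers depend only on the *disagreement* $y=(x_i-x_1)_{i=2}^m$, and they are Borel functions of $y(0)$.

**Definition 2.** The *lower density* of $E\subset\mathbb R^{m-1}$ is $\liminf_{R\to\infty}|E\cap B_R|/|B_R|$, where $B_R$ is the ball of radius $R$ about the origin. If the limit exists, it is the *density*.

By scaling, the density is the limiting probability of the property in question when $y(0)$ is uniform in the unit ball and the threshold is multiplied by a factor tending to zero.

**Assumption 1.** $\mu\in C^2[0,\infty)$, $\mu(0)=1$ and $\mu(t)\to\infty$. The function $b=\dot\mu/(2\mu)$ is nonincreasing, and $b(0)<\lambda/2$.

In particular $b>0$. Set
$$w=\mu^{1/2},\qquad \kappa=\ddot w/w=b^2+\dot b,\qquad X=wy,\qquad F=w(u-q).$$
By (3), $|F_i|\le1$, and a trigger resets $F_i$ from $\pm1$ to $0$. Put $\tilde F=(F_i-F_1)_{i\ge2}$ and $A=(L_{ij}-L_{1j})_{i,j\ge2}$. Then $\dot y=-Ay+\tilde F/w$, and the eigenvalues of $A$ are the nonzero eigenvalues of $L$. Define
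$$(\mathcal R_Af)(t)=\int_0^t\frac{w(t)}{w(s)}e^{-A(t-s)}f(s)\,ds,\qquad g(t)=w(t)L^2e^{-Lt}x(0).$$
Since $b\le\lambda/2$, the kernel of $\mathcal R_A$ and its $s$-derivative are bounded by $Ce^{-\lambda(t-s)/4}$.

The first lemma is the usual estimate [1], [3], in the form needed here.

**Lemma 1.** Under Assumption 1 the solution exists for all $t\ge0$, $N(t)=O(t)$, and
$$X(t)=w(t)e^{-At}y(0)+(\mathcal R_A\tilde F)(t),\qquad\|\mathcal R_A\tilde F\|\le C.\tag{4}$$
Between triggers,
$$|\dot F_i+g_i|\le C,\qquad|\dot F_i|\le C(1+\|X\|).\tag{5}$$

*Proof.* Formula (4) is variation of constants. Between triggers, $\dot F=bF+LF-wL^2x$. As $L^2x$ is a fixed linear function of $y$, (5) follows from (4). By (4), $X$ is bounded. Each inter-event interval moves $F_i$ from $0$ to $\pm1$, so by (5) its length is bounded below. ∎

Our main tool is the Wronskian $\Psi=w\dot y-\dot wy$. A trigger changes $wu_i$ by $\pm1$, so $\Psi$ jumps only by integer vectors. Between triggers $\dot\Psi=-\kappa X$. Hence $\Psi=\psi+n$, where $n$ is integer-valued and the *phase* $\psi$ is continuous:
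$$\dot\psi=-\kappa X,\qquad\dot X=\psi+n+2bX.\tag{6}$$
We take $n(0)=0$, but we may move a constant integer vector from $\psi$ to $n$ when convenient.

**Lemma 2.** Under Assumption 1,
$$\psi(T)=M_T(A)\,y(0)-\int_0^T\kappa\,\mathcal R_A\tilde F\,dt,\tag{7}$$
where $M_T(A)=-A-b(0)I-\int_0^T\ddot we^{-At}dt$ converges to an invertible matrix $M(A)$ as $T\to\infty$.

*Proof.* Insert (4) into (6) and use $\dot y(0)=-Ay(0)$. The integral defining $M_T$ converges because $b$ is bounded and $\dot b$ is integrable. Integration by parts gives
$$M(A)=-A\Big(I+\int_0^\infty\dot we^{-At}dt\Big).$$
For an eigenvalue $\zeta$ of $A$ we have $|\int_0^\infty\dot we^{-\zeta t}dt|\le b(0)/(\lambda-b(0))<1$. ∎

While the disagreement is large, $F_i$ is a fast sawtooth. The next lemma averages it in the classical Euler–Maclaurin way. Write $g^v$ for $g$ when $y(0)=v$. Call a unit vector $v$ *generic* if $g^v_i\not\equiv0$ for every agent other than a leader. Since $0$ is a simple eigenvalue, a row of $L^2$ vanishes only if the same row of $L$ does. Thus almost every $v$ is generic.

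**Lemma 3.** Let Assumption 1 hold.

(a) Suppose that on an interval $I$ of length at most one, $g_i$ has constant sign $\sigma$, $|g_i|\ge G>0$ and $|\dot g_i|\le H|g_i|$. Then $|\int_I(F_i+\sigma/2)\,dt|\le C(1+H)/G$.

(b) Let $v$ be generic and $y(0)=Rv+z$. Then $\int_0^s(F_i+\frac12\operatorname{sgn}g_i^v)\,dt\to0$ as $R\to\infty$, uniformly for $s$ and $z$ in bounded sets.

*Proof.* (a) We may assume that $\sigma=1$ and that $G$ is at least twice the constant in (5). Then $F_i$ decreases at rate at least $G/2$ between triggers. After a time at most $2/G$ it lies in $[-1,0]$ for the rest of $I$.

From then on $h=(F_i^2+F_i)/2$ is continuous, since it vanishes at $-1$ and at $0$. By (5), $F_i+\frac12=-\dot h/g_i+O(1/G)$. Integrate by parts, using $|h|\le1$.

(b) For a leader, $F_i=g_i=0$. For any other agent, $g_i^v/w$ is analytic and has finitely many zeros in a bounded interval. Outside arbitrarily small neighbourhoods of these zeros, (a) applies with $H$ bounded and $G\to\infty$. ∎

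## III. Slowly Decaying Thresholds

In this section $\mathcal G$ is any digraph with a spanning tree. If $\int b^2<\infty$, then $\kappa$ is integrable, so by (6) the phase converges. A non-integer limit prevents two agents from ever matching their velocities. This leads to the following lower bound.

**Theorem 1.** Suppose that Assumption 1 holds and $\int_0^\infty b^2dt<\infty$. For every $y(0)$ in a set of density one, there are $T,\tau>0$ such that at least $m-1$ agents trigger in each interval of length $\tau$ in $[T,\infty)$. In particular, $N(t)=\Theta(t)$.

*Proof.* Put $\psi_1=n_1=X_1=0$. Suppose first that
$$\langle\psi_i(\infty)-\psi_j(\infty)\rangle\ge\delta>0\qquad\text{for all }i\ne j.\tag{8}$$
On an interval where neither $v_i$ nor $v_j$ triggers, $n_i-n_j$ is constant. We have $b\to0$, and $\|X\|\le C$ for large $t$. If the interval is late enough, (6) therefore shows that $\dot X_i-\dot X_j$ has constant sign and modulus at least $\delta/2$. Its length is then at most $C/\delta$. So no two agents are both silent for longer than this, which gives the conclusion.

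It remains to show that (8) holds, for some $\delta$, on a set of density one. By Lemma 2, for almost every unit vector $v$ the entries of $M(A)v$ are distinct and nonzero. Fix such a $v$ that is also generic, and let $y(0)=Rv$.

By Lemma 3(b), $\mathcal R_A\tilde F$ converges pointwise as $R\to\infty$. It is uniformly bounded and $\kappa$ is integrable. Hence (7) gives, for $i\neq j$,
$$\psi_i(\infty)-\psi_j(\infty)=R\alpha_{ij}+\gamma_{ij}+o(1),$$
where $\alpha_{ij}\ne0$ and $\gamma_{ij}$ do not depend on $R$.

For any $\epsilon>0$, all large $R$ for which this difference is an integer satisfy $\langle R\alpha_{ij}+\gamma_{ij}\rangle\le\epsilon$. The exceptional $R$ thus have density zero on the ray, also for the measure $R^{m-2}dR$. Polar coordinates and dominated convergence finish the proof. ∎

**Remark 1.** Theorem 1 covers polynomial and logarithmic weights satisfying Assumption 1. For such weights, rule (3) typically triggers at a positive rate forever, although it guarantees only subexponential convergence.

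## IV. Rapidly Decaying Thresholds

In this section $\mathcal G$ is layered, $v_1$ is the leader, and Assumption 1 holds. Since $F_1=0$, we drop the index $1$ from all vectors.

Number the strongly connected components $\mathcal C_1,\dots,\mathcal C_K$ of the followers so that links between them point to higher indices. Then $A$ is block lower triangular. Its diagonal blocks $A_k$, of sizes $m_k$, are symmetric with eigenvalues at least $\lambda$. Superscripts denote the corresponding blocks of a vector. With $Q=wq=-AX$ we have
$$F=n+\psi+bX-Q.\tag{9}$$

**Firstly**, we show that the integer phases attract. The reason is that $n_i$ and $Q_i$ have the same sign on average.

**Lemma 4.** For each $B\ge1$ there are $\eta,c,C>0$, depending on $L$ and $B$, with the following property. If $\|X\|\le B$, $\|\psi\|\le\eta$ and $b\le\eta$ on a bounded interval $I$, then every follower satisfies
$$N_i(I)\le C\Big(1+\int_I|n_i|\Big),\qquad\int_In_iQ_i\ge c\int_I|n_i|-C.\tag{10}$$

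*Proof.* Assume $\eta(1+2B)\le1/2$. By (9) and (5), $n_i$ and $\dot F_i$ are bounded. On a trigger-free interval with $n_i\ne0$, (6) shows that $X_i$ is monotone with speed at least $1/2$. Such an interval has length at most $4B$, and therefore
$$\int_I|n_i|\le C(N_i(I)+1).\tag{11}$$

Let $S_i=n_i-F_i$. Since $n_i$ is an integer and $|F_i|\le1$, we always have $n_iS_i\ge0$. For a time $c$ after each trigger, $|F_i|\le1/2$ and $v_i$ does not trigger again. Each trigger changes $n_i$ by one, so at least one of any two consecutive triggers leaves $n_i\ne0$. Consequently both $\int_I|n_i|$ and $\int_In_iS_i$ are at least $cN_i(I)-C$. This proves the first inequality in (10).

Together with (11), it also gives $\int_In_iS_i\ge c\int_I|n_i|-C$, with constants independent of $\eta$. By (9), $|Q_i-S_i|\le\eta(1+B)$. Taking $\eta$ small proves the second inequality. ∎

We now construct a Lyapunov function for the phase. Until the end of Lemma 5, constants may depend on $B$. Let $I$ be an interval as in Lemma 4 on which also $|\dot b|\le b^2$. Let $D=\operatorname{diag}(A_k)$ and $\Theta=\operatorname{diag}(\theta^kI_{m_k})$, where $\theta\in(0,1)$ will be fixed shortly. Define
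$$\chi=D^{-1}A\psi,\qquad\rho^2=\chi^\top\Theta D\chi,\qquad W=\tfrac12Q^\top\Theta D^{-1}Q,\qquad\omega=\chi^\top\Theta Q.$$
The matrix $\Theta D$ is symmetric and positive definite. So, for fixed $\theta$, $\rho$ is comparable to $\|\psi\|$ and $|\omega|\le C\rho$. From (6),
$$\frac{d}{dt}\rho^2=2\kappa\omega,\qquad\dot W=-\omega-Q^\top\Theta D^{-1}An+4bW.\tag{12}$$

The matrix $D^{-1}A-I$ is strictly block lower triangular. Hence
$$Q^\top\Theta D^{-1}An\ge\sum_k\theta^k\sum_{v_i\in\mathcal C_k}\big(n_iQ_i-C\theta|n_i|\big),$$
with $C$ independent of $\theta$. Fix $\theta$ so small that $C\theta$ is at most half of the constant $c$ in (10). Since $W$ is bounded, integrating the second identity in (12) gives
$$\int_I\omega\le-c\int_I\|n\|+C\Big(1+\int_Ib\Big).\tag{13}$$

Next let $\varphi=\psi/(\|\psi\|^2+b^2)^{1/2}$. Then
$$\|\varphi\|\le1,\qquad\psi^\top\varphi\ge\|\psi\|-b,\qquad\|\dot\varphi\|\le\frac{\|\dot\psi\|+|\dot b|}{b}\le Cb.$$
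Take the scalar product of $\psi=\dot X-n-2bX$ with $\varphi$ and integrate by parts. This yields
$$\int_I\|\psi\|\le C\Big(1+\int_I\|n\|+\int_Ib\Big).\tag{14}$$
Combining (13) and (14), we obtain
$$\int_I(\omega+c\rho-Cb)\le C.\tag{15}$$
Combining (10), (13) and $|\omega|\le C\rho$, we obtain
$$N(I)\le C\Big(1+\int_I\rho+\int_Ib\Big).\tag{16}$$
These estimates give the following lemma.

**Lemma 5.** For each $B\ge1$ there are $\eta_0\in(0,1/2]$ and $C_0\ge1$, depending on $L$ and $B$, with the following property. Suppose that $\int_0^\infty b^2=\infty$, that $\langle\psi(T)\rangle\le\eta_0$, and that on $[T,\infty)$
$$\|X\|\le B,\qquad b\le\eta_0,\qquad|\dot b|\le\eta_0b^2.$$
Then
$$\langle\psi(t)\rangle\le C_0\big(\langle\psi(T)\rangle+b(T)\big)\qquad(t\ge T).$$
Moreover, $\langle\psi(t)\rangle=O(b(t))$ and $\limsup_{t\to\infty}N(t)/\ln\mu(t)\le C_0$.

*Proof.* Shift $\psi$ by an integer vector so that $\|\psi(T)\|=\langle\psi(T)\rangle$. We first work on the maximal interval starting at $T$ on which $\|\psi\|\le\eta$.

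Inequality (15) holds on every subinterval, and $b^2$ is nonincreasing. The second mean value theorem therefore gives
$$\int_s^tb^2(\omega+c\rho-Cb)\le Cb^2(s).$$
Also $|\dot b\,\omega|\le C\eta_0b^2\rho$. Insert both estimates into the first identity in (12). We obtain constants $\Gamma\ge1$ and $c_1,C_1>0$, independent of $\eta_0$ once it is small, such that
$$\rho^2(t)+c_1\int_s^tb^2\rho\le\rho^2(s)+C_1b^2(s)\qquad\text{whenever }\rho\ge\Gamma b\text{ on }[s,t].\tag{17}$$

*The phase stays small.* If $\rho(t)>\Gamma b(t)$, take the least $s\ge T$ such that $\rho\ge\Gamma b$ on $[s,t]$. Either $s=T$ or $\rho(s)=\Gamma b(s)$. In all cases, including $\rho(t)\le\Gamma b(t)$,
$$\rho^2(t)\le\rho^2(T)+(\Gamma^2+C_1)b^2(T).\tag{18}$$
For small $\eta_0$ this keeps $\|\psi\|\le\eta/2$. So the maximal interval is $[T,\infty)$, and the first assertion follows.

*The phase reaches size $b$.* Let $T'\le\infty$ be the first time at which $\rho\le\Gamma b$. For $T\le s<T'$ put $Y(s)=\int_s^{T'}b^2\rho$. By (17), $0<Y(s)\le C\rho^2(s)$. Thus
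$$\frac{d}{ds}\sqrt Y=-\frac{b^2\rho}{2\sqrt Y}\le-cb^2.$$
It follows that $\int_T^{T'}b^2\le C$, and so $T'<\infty$.

*The phase remains of size $b$.* Let $t>T'$ with $\rho(t)>\Gamma b(t)$, and let $s<t$ be the last time at which $\rho=\Gamma b$. We have $b^2(s)\le b^2(t)+2\eta_0\int_s^tb^3$. Then (17) gives
$$\rho^2(t)\le(\Gamma^2+C_1)b^2(t)+\big[2\eta_0(\Gamma^2+C_1)-c_1\Gamma\big]\int_s^tb^3.$$
The bracket is negative for small $\eta_0$. Hence $\rho\le Cb$ on $[T',\infty)$. Now (16) gives $N([T',t])\le C(1+\ln\mu(t))$. ∎

**Secondly**, we show that a positive fraction of initial disagreements meet the hypotheses of Lemma 5. Different components may reach the scale of the threshold at very different times, so we proceed by induction over the components.

**Theorem 2.** For every layered digraph there are $b_*,p_*,C_*>0$, depending only on $L$, with the following property. Suppose that Assumption 1 holds and
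$$\int_0^\infty b^2dt=\infty,\qquad\dot b/b^2\to0,\qquad b_\infty:=\lim_{t\to\infty}b(t)\le b_*.$$
Then the set $E$ of initial disagreements for which
$$\limsup_{t\to\infty}\frac{N(t)}{\ln\mu(t)}\le C_*$$
has lower density at least $p_*$.

*Proof.* **Step 1: entry times.** The eigenvalues of $A$ are real. So row $i$ of $e^{-At}$ equals $h_i(t)(\ell_i^\top+o(1))$ as $t\to\infty$, where $\ell_i\ne0$ and $h_i=t^{r_i}e^{-\lambda_it}$ with $\lambda_i\ge\lambda$.

The entries of $e^{-At}$ are nonnegative, and $(e^{-A})_{ij}>0$ if there is a path from $v_j$ to $v_i$. In that case $e^{-A(t+1)}=e^{-A}e^{-At}$ shows that $h_j=O(h_i)$. Thus all agents of $\mathcal C_k$ share one function, which we call $h^k$. Also $h^j\le h^k$ for large $t$ whenever $\mathcal C_j$ is an ancestor of $\mathcal C_k$.

Fix a closed spherical cap $\Omega$ of positive measure on which all the functionals $\ell_i^\top A^2v$ are nonzero. Every $v\in\Omega$ is generic. Fix $v\in\Omega$, and let
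$$y(0)=Rv+z,\qquad z\in\mathcal Z=\prod_k\mathcal Z_k,\qquad\mathcal Z_k=M(A_k)^{-1}[0,1)^{m_k}.$$
The inverses exist by the proof of Lemma 2. Below, $R$ is large, and $o(1)$ refers to $R\to\infty$, uniformly in $z$.

Here $g=we^{-At}A^2y(0)$. So there is $t_*$, depending only on $L$, such that for $t\ge t_*$ and $v_i\in\mathcal C_k$:

- the sign of $g_i$ does not depend on $t$ or $z$;
- $|g_i|\ge cRwh^k$ and $|\dot g_i|\le C|g_i|$;
- the logarithmic derivative of $wh^k$ is at most $-\lambda/4$.

Define $T_k\ge t_*$ by $Rw(T_k)h^k(T_k)=1$. Then $T_k\to\infty$, and $T_j\le T_k$ for ancestors $\mathcal C_j$ of $\mathcal C_k$. Moreover,
$$|g_i(t)|\ge ce^{\lambda(T_k-t)/4}\qquad(v_i\in\mathcal C_k,\ t_*\le t\le T_k).\tag{19}$$

Let $\mathcal D_k$ consist of $\mathcal C_k$ and all its ancestors, including the leader. It is a layered network that evolves autonomously. By (4), its part of $X$ has norm at most some $B=B(L)\ge1$ on $[T_k,\infty)$. Choose $\eta_0$ and $C_0$ so that Lemma 5 holds with this $B$ for every $\mathcal D_k$.

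**Step 2: the phase at the entry time.** Compare two solutions with the same $z^1,\dots,z^{k-1}$, and write $\Delta$ for their difference. They coincide on $\mathcal C_1,\dots,\mathcal C_{k-1}$. So $\Delta\dot y^k=-A_k\Delta y^k+\Delta F^k/w$, and as in (7),
$$\Delta\psi^k(T_k)=M_{T_k}(A_k)\Delta z^k-\int_0^{T_k}\kappa\,\mathcal R_{A_k}\Delta F^k\,dt.$$

Let $t\le T_k$. By Lemma 3(b), the integrals of $\Delta F^k$ over subintervals of $[0,t_*]$ are $o(1)$. By Lemma 3(a) and (19), its integrals over subintervals of $[t_*,t]$ of length at most one are bounded by $Ce^{-\lambda(T_k-t)/4}$. Integrating by parts on each piece gives
$$\|(\mathcal R_{A_k}\Delta F^k)(t)\|\le Ce^{-\lambda(T_k-t)/4}+o(1)\,e^{-\lambda t/4}.$$
Since $\kappa\to b_\infty^2$, we conclude that
$$\|\Delta\psi^k(T_k)-M(A_k)\Delta z^k\|\le Cb_\infty^2+o(1).\tag{20}$$

Put $\varepsilon_k=\frac12\eta_0(3C_0K)^{k-K}$. Choose $b_*\le\varepsilon_1/2$ so that $Cb_*^2\le\varepsilon_1/4$ in (20).

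As $z^k$ ranges uniformly over $\mathcal Z_k$, the vector $M(A_k)z^k$ is uniform modulo integers. So for every choice of $z^1,\dots,z^{k-1}$, the condition
$$\langle\psi^k(T_k)\rangle\le\varepsilon_k\tag{21}$$
holds for a fraction of $z^k$ that is at least the volume $p_k$ of an $m_k$-dimensional ball of radius $\varepsilon_k/2$. This condition does not involve $z^{k+1},\dots,z^K$. By Fubini's theorem, (21) holds for all $k$ on a fraction at least $p=\prod_kp_k$ of $\mathcal Z$.

**Step 3: induction over the components.** Suppose that (21) holds for all $k$. We claim that $\langle\psi^k(t)\rangle\le3C_0\varepsilon_k$ for $t\ge T_k$.

If this is known for the ancestors of $\mathcal C_k$, then at time $T_k$ the phase of $\mathcal D_k$ lies within
$$\varepsilon_k+3C_0\sum_{j<k}\varepsilon_j\le2\varepsilon_k\le\eta_0$$
of the integer lattice. For large $R$ we also have $b\le\varepsilon_1$ and $|\dot b|\le\eta_0b^2$ on $[T_k,\infty)$. Lemma 5, applied to $\mathcal D_k$, proves the claim. It also bounds the number of triggers in $\mathcal D_k$. Summing over $k$ shows that $y(0)\in E$ with $C_*=KC_0$.

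Finally, let $r=\sup_{z\in\mathcal Z}\|z\|$. Then
$$|E\cap B_{R+r}|\ge\int_{B_R}\frac{|\{z\in\mathcal Z:\ a+z\in E\}|}{|\mathcal Z|}\,da.$$
Along every ray through $\Omega$, the integrand is eventually at least $p$. By Fatou's lemma, the lower density of $E$ is at least $p$ times the normalized measure of $\Omega$. ∎

When $b\to0$ we have $\ln\mu(t)=o(t)$. Theorems 1 and 2 then give an exact criterion.

**Corollary 1.** Let $\mathcal G$ be layered. Suppose that Assumption 1 holds, $b\to0$ and $\dot b/b^2\to0$. The set of initial disagreements with $N(t)=o(t)$ has positive lower density if and only if
$$\int_0^\infty\big(\dot\mu/\mu\big)^2dt=\infty.$$
Otherwise it has density zero.

**Corollary 2.** Let $\mathcal G$ be layered and $\ln\mu(t)=\beta[(1+t)^\gamma-1]$ with $0<\beta<\lambda$.

1. If $0<\gamma<1/2$, then $N(t)=\Theta(t)$ on a set of density one.
2. If $1/2\le\gamma<1$, then $N(t)=O(t^\gamma)$ on a set of positive lower density.
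3. If $\gamma=1$ and $\beta\le2b_*$, then $\limsup N(t)/t\le C_*\beta$ on a set of positive lower density.

**Remark 2.** For fixed $\beta$, the thresholds in case 2 are pointwise smaller than those in case 1. For any one exponent from each case, the two sets intersect in a set of positive lower density. From those initial states the tighter threshold needs fewer triggers by an unbounded factor. In this sense the suggestion in [1, Remark 3] is correct.

## V. Examples

A *star* is a digraph in which every follower has the leader as its only in-neighbour. Its followers evolve independently.

The results below also apply to two agents with $a_{12}=a_{21}=a$, which form a strongly connected digraph. These agents trigger simultaneously, and each behaves as a follower, with weight $2a$, of their constant midpoint.

**Theorem 3.** Let $\mathcal G$ be a star. Suppose that Assumption 1 holds, $\int b^2=\infty$, $b\to0$ and $\dot b/b^2\to0$. Then $N(t)=O(\ln\mu(t))$ on a set of density one.

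*Proof.* It suffices to treat one follower, with weight $d$. Fix $\bar\eta<1/2$. We claim that (10) holds whenever $|X|\le B$, $|\psi|\le\bar\eta$, $|\dot b|\le b^2$ and $b$ is small enough, with constants depending on $\bar\eta$.

The first inequality in (10) is proved as before. For the second, consider an inter-event interval with $n\ne0$. On it $|\dot X|\ge1/4$, so its length is bounded and $\psi$ varies by $O(b^2)$. Thus
$$\dot F=bF+d(n+\psi+bX)$$
is constant up to $O(b)$. Since $F$ runs from $0$ to $\pm1$, its mean has modulus at most $1/2+O(b)$. By (9), the mean of $Q\operatorname{sgn}n$ is at least $1/2-\bar\eta-O(b)$. Incomplete intervals at the two ends of $I$ contribute $O(1)$. This proves the claim.

The proof of Lemma 5 therefore applies with $\bar\eta$ in place of $\eta$. In dimension one, (18) reads $\psi^2(t)\le\psi^2(T)+Cb^2(T)$. So for any $\eta'<\bar\eta$, the condition $\langle\psi(T)\rangle\le\eta'$ at a late enough entry time suffices for $N(t)=O(\ln\mu(t))$.

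In the proof of Theorem 2 we may take $\Omega=\{1,-1\}$, and the error in (20) is $o(1)$. The lower density is therefore at least $2\eta'$. Let $\eta'\to1/2$. ∎

For exponential weights, the conclusion holds almost everywhere and has a matching lower bound.

**Theorem 4.** Let $\mu=e^{\beta t}$ with $\beta>0$. Suppose that the only in-neighbour of $v_i$ is the leader, with weight $d\ge2\beta$. Then, for almost every initial state,
$$\frac\beta8\le\liminf_{t\to\infty}\frac{N_i(t)}t\le\limsup_{t\to\infty}\frac{N_i(t)}t\le2\beta.$$

*Proof.* Rescale time so that $d=1$. Then $b=\beta/2\le1/4$. Drop the index $i$. Let $\tau_k=t_{k+1}-t_k$ and $p_k=1/\tau_k$, and let $u_k$ be the $k$-th control value. We have
$$|u_k|\tau_k=e^{-bt_{k+1}},\qquad u_{k+1}=(1-\tau_k)u_k.$$
Let $G$ be the inverse of $p\mapsto pe^{-b/p}$ on $[0,\infty)$. Then
$$p_1=G(|q(0)|),\qquad p_{k+1}=H(p_k):=G(|p_k-1|).$$
For $s>0$ and $p=G(s)$,
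$$G'(s)=\frac{e^{b/p}}{1+b/p}>1,\qquad s<G(s)\le s+b,\qquad G(b)\le2b.$$
On $[0,1]$ the map $H$ is decreasing and has a unique fixed point $p^\circ\in(1/2,1)$. It moves every other point of $[0,1]$ strictly further from $p^\circ$. Since $H$ is at most two-to-one, only countably many values of $q(0)$ lead to $0$ or $p^\circ$. We discard them.

*Upper bound.* If $p>1$, then $H(p)\le p-1+b$. So the orbit enters the invariant interval $[0,1+b]$. It cannot remain in $[0,1]$. Otherwise $|p_k-p^\circ|$ would increase to a positive limit, and a limit point of the orbit would not be moved further from $p^\circ$. Hence some $p_k$ lies in $(1,1+b]$, and then $p_{k+1}\le2b$.

Suppose $p\le2b$, so that $p<p^\circ$. If $H(p)>1$, then $H(H(p))\le G(b)\le2b$. If $H(p)\le1$, then $H(H(p))$ lies below $p^\circ$ and further from it than $p$, so again $H(H(p))\le2b$. Eventually every second inter-event time is therefore at least $1/(2b)$. This gives $\limsup N_i(t)/t\le4b$.

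*Lower bound.* Restrict $s=|q(0)|$ to $(0,R)$. Then $p_k\le R+2$ for all $k$. Apart from finitely many points, $(0,R)$ splits into at most $2^{k-1}$ intervals on which $p_k$ is a smooth monotone function of $s$. On each of them, using $1+x\le2e^{x/2}$,
$$\Big|\frac{dp_k}{ds}\Big|=\prod_{j\le k}\frac{e^{b\tau_j}}{1+b\tau_j}\ge2^{-k}e^{bt_{k+1}/2}.$$
The set of $s$ with $bt_{k+1}\ge4k$ thus has measure at most $(R+2)(4/e^2)^k$. By the Borel–Cantelli lemma, for almost every $s$ we have $t_{k+1}<4k/b$ for all large $k$. This gives $\liminf N_i(t)/t\ge b/4$. ∎

**Remark 3.** Every acyclic digraph with a spanning tree has a follower whose only in-neighbour is the leader. So for small $\beta$, the order $\beta$ in case 3 of Corollary 2 is optimal on all these digraphs. Theorem 4 also shows that, among exponential weights, a much faster growing $\mu$ needs more triggers. The suggestion in [1, Remark 3] therefore does not hold throughout.

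**Remark 4.** The bounds in Theorem 4 do not involve $d$. By contrast, periodic sampling of the same follower converges only at rates above $d/2$. The exceptional set cannot be removed, since the orbit $p_k\equiv p^\circ$ triggers at a rate above $d/2$.

## VI. Conclusions

For weights satisfying Assumption 1, we have related the trigger count of the pull-based rule to the integral of $(\dot\mu/\mu)^2$. When the integral is finite, the linear bound on the count is typically attained on every digraph with a spanning tree. When it is infinite, $\dot b/b^2\to0$ and $\lim b$ is small, layered networks reach a logarithmic count from a set of initial disagreements of positive lower density.

Two questions remain open. The density given by Theorem 2 may be very small, and we have raised it to one only for stars and the symmetric pair. Also, the Lyapunov argument uses a leader and the symmetry of the components. We do not know whether the same transition occurs on every digraph with a spanning tree.
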